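# The Sharp Sample Exponent of Self-Penalizing Gradient Flow for Interactions among Binary Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Ruan showed that gradient ascent on an $\ell_1$-penalized metric learning objective recovers a pure interaction of order $s$ among $p$ variables from $n\sim p^{2(s-1)}\log p$ samples. We find the exact exponent for the unpenalized objective with the Laplace kernel. The features are independent fair signs, and the signal is any fixed one whose lowest-order interaction has order $s\ge2$. We run gradient flow over nonnegative weights, all initialized at scale $p^{-\alpha}$ with $\alpha>1/2$. For $n=p^{\nu}$ with $\nu>\max(0,1-\alpha)$, the outcome changes at
$$\gamma_s(\alpha)=(s-1)\Big(\bar\alpha+\frac{1-\bar\alpha}{2s}\Big),\qquad \bar\alpha=\min(\alpha,1).$$
With probability tending to one:

- If $\nu>\gamma_s(\alpha)$, the flow selects an interaction and no noise variable.
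- If $\nu<\gamma_s(\alpha)$, the flow sets every signal weight to zero forever.
- If $\alpha<1$ and $(s-1)\alpha<\nu<\gamma_s(\alpha)$, the flow first ranks the order-$s$ interactions far above the noise, and then discards them.

The exponent is $s-1$ at Liu and Ruan's initialization. As $\alpha\downarrow1/2$ it falls to $(s-1)(2s+1)/(4s)$, which is $5/8$ for a two-way XOR.

## 1. Introduction

A variable can be useless alone and decisive in combination with others, as in gene–gene interactions. Liu and Ruan [1] proposed a way to find such variables without listing the combinations. One gives each variable a weight inside a kernel, increases a measure of dependence by gradient ascent, and reports the variables whose weights remain positive.

Their objective is *self-penalizing*: once it sees a signal, it pushes the weights of noise variables to exactly zero. In high dimensions the signal seen at initialization is tiny, so they add an $\ell_1$ penalty. Their guarantee for a pure interaction of order $s$ then requires $n\sim p^{2(s-1)}\log p$. This leaves two questions.

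1. *Problem of penalization.* Can the objective find an interaction with no penalty, even when $n\ll p$?
2. *Problem of sample size.* How far can the exponent $2(s-1)$ be lowered before the ascent fails?

We answer both for gradient flow on independent binary features.

### 1.1 The Metric Learning Flow

Let $(X_i,Y_i)_{i\le n}$ be a sample with $Y_i\in\{\pm1\}$ and class sizes $n_\pm$. Standardize the labels by setting $y_i=(Y_i-\bar Y)/(1-\bar Y^2)^{1/2}$. With the Laplace kernel and class-balancing weights, the objective of [1] is
$$F_n(\beta)=\frac1{2n_+n_-}\sum_{i,i'}y_iy_{i'}\exp\Big(-\sum_{j=1}^p\beta_j|X_{ij}-X_{i'j}|\Big).$$
We study its projected gradient flow on $\mathbb R_+^p$:
$$\dot\beta_j=\begin{cases}\partial_jF_n(\beta)&\beta_j>0,\\ (\partial_jF_n(\beta))_+&\beta_j=0,\end{cases}\qquad \beta(0)=b\,p^{-\alpha}\mathbf 1. \tag{1}$$
Here $b>0$ is fixed, and [1] uses $\alpha=1$. The gradient is Lipschitz, so (1) has a unique absolutely continuous solution. There is no penalty, no upper constraint and no sample splitting.

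Theorems 1 and 2 give the following sample exponents in the model of Section 1.3.

| | $s=2$ | $s=3$ | general $s$ |
|---|---|---|---|
| Sufficient in [1], with a penalty | $2$ | $4$ | $2(s-1)$ |
| Threshold for (1), $\alpha\ge1$ | $1$ | $2$ | $s-1$ |
| Threshold for (1), $\alpha\downarrow1/2$ | $5/8$ | $7/6$ | $(s-1)(2s+1)/(4s)$ |

### 1.2 Relation to Prior Work

The closest work after [1] is by Jordan, Liu and Ruan [2]. They prove that the unpenalized flow on a box removes noise variables as $n\to\infty$ for a fixed distribution, with constants that depend on the dimension. We borrow their use of level sets of the objective as invariant sets. For the related kernel ridge objective, [3] treats main effects and hierarchical interactions with an explicit penalty, and [4] studies the population landscape.

Other gradient-based learners have guarantees with exponent $s-1$ for parities. These include iteratively reweighted kernel machines, with $p^{s-1+\delta}$ samples [5], and sign SGD on two-layer networks, with $\tilde O(p^{s-1})$ samples [6]; see also [7]. For $1/2<\alpha<1$ our exponent is strictly smaller. It also comes with a matching lower bound for the exact full-batch dynamics over unbounded time. To our knowledge, no such threshold was known for this objective.

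Several ideas in the proof come from elsewhere. The race between a weak signal and a random landscape is familiar from tensor PCA [8]. The $1/n$ null fluctuations of kernel two-sample statistics are classical [9]. Our deletion of rows and columns is a leave-one-out argument in the spirit of [10].

### 1.3 Problem Setup

Write $\chi_A(x)=\prod_{j\in A}x_j$. Call a nonempty set $B$ an *interaction* if $\mathbb E[Y\chi_B(X)]\neq0$. Let $\mathcal I$ be the family of interactions, $S=\bigcup_{B\in\mathcal I}B$ the signal variables, and $N=[p]\setminus S$ the noise variables. We assume:

- **(A1)** The observations are i.i.d., and $X$ is uniform on $\{\pm1\}^p$.
- **(A2)** The law of $(X_S,Y)$ is fixed as $p\to\infty$, $\mathcal I\ne\emptyset$, and $s:=\min_{B\in\mathcal I}|B|\ge2$.
- **(A3)** $n=p^{\nu+o(1)}$, where $\alpha>1/2$ and $\nu>\max(0,1-\alpha)$ are fixed.

Assumption (A2) allows any fixed signal without main effects, including noisy labels and unbalanced classes. A pure interaction is the case $\mathcal I=\{S\}$.

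- *How does this compare with the setting of [1]?* Their guarantee covers general bounded features and discrete steps. Our model is narrower, but it contains the XOR signals from which they derive the objective.
- *Is the lower bound information-theoretic?* No. Exhaustive search needs only $O(\log p)$ samples. The threshold is a property of the flow (1).

### 1.4 Outline of Paper

Section 2 explains the mechanism. Section 3 states the recovery theorem and Section 4 the lower bound. Appendices A and B describe the random landscape, Appendix C follows the flow, and Appendix D proves the theorems.

**Notation.** We write $L=\log p$, $v^A=\prod_{j\in A}v_j$ and $x_\pm=\max(\pm x,0)$. Positive constants $c,C$ may change between lines and depend only on $b,\alpha,\nu$ and the law of $(X_S,Y)$. *Polynomially small* means $O(p^{-c})$. Time derivatives are understood almost everywhere.

## 2. Where the Penalty Comes From

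### 2.1 A Fourier Representation

Put
$$v_j=\tanh\beta_j,\qquad \xi_A=\frac1{\sqrt n}\sum_iy_i\chi_A(X_i),\qquad u_A=\xi_A^2-1 .$$
We abbreviate $\{j\}$ to $j$, and note that $\xi_\emptyset=0$. Define the multilinear polynomials
$$G=\sum_{B\in\mathcal I}v^B\xi_B^2,\qquad P=\sum_{A\notin\mathcal I}v^A\xi_A^2,\qquad Z=\prod_j(1+v_j),\qquad U=\sum_Av^Au_A=G+P-Z.$$
For signs $x,x'$ we have $e^{-\beta_j|x-x'|}=(1+v_jxx')/(1+v_j)$. Hence $F_n$ is a positive multiple of
$$\Phi=(G+P)/Z=1+U/Z.$$
From now on $\partial_j=\partial/\partial v_j$. Then $\partial_j\Phi=D_j/((1+v_j)Z)$, where
$$D_j=(1+v_j)\partial_jU-U=(1+v_j)\partial_j(G+P)-Z\Phi=\partial_j(G+P)-(G+P)|_{v_j=0}. \tag{2}$$

We change time by a factor proportional to $Z$. Since $1\le Z\le2^p$, the new clock also runs over $[0,\infty)$. The flow becomes
$$\dot v_j=h(v_j)D_j^\#,\qquad h(v)=(1-v)(1-v^2),\qquad \dot\Phi=\frac1Z\sum_j(1-v_j)^2(D_j^\#)^2, \tag{3}$$
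where $D_j^\#=D_j$ if $v_j>0$ and $D_j^\#=(D_j)_+$ if $v_j=0$. All times below use this clock.

### 2.2 The Sweep Phenomenon

The term $-U$ in (2) acts as a common $\ell_1$ penalty. In high dimensions it is generated by overfitting. The following calculation is a heuristic, which the appendices replace with proofs.

Take $1/2<\alpha<1$, and let $\theta\asymp p^{-\alpha}$ be the initial weight. Each noise weight drifts by about $tu_j$, so $U\approx t\sum_ju_j^2\asymp pt$. The accumulated penalty $pt^2$ reaches $\theta$ at time $\tau=\sqrt{\theta/p}$, and most weights are swept to zero.

During the sweep, a variable in an order-$s$ interaction has extra speed $n\theta^{s-1}$. It therefore emerges with weight about $n\theta^{s-1}\tau$. The surviving noise variables keep the penalty at order $\log p$. The interaction survives only if its new speed exceeds this penalty, and that speed is
$$n\,(n\theta^{s-1}\tau)^{s-1}=p^{\,s(\nu-\gamma_s(\alpha))+o(1)}. \tag{4}$$

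The sweep takes place whether or not the signal survives it.

**Proposition 1.** *Assume (A1)–(A3) and $\alpha<1$. With probability tending to one, $\|v_N(t)\|_1\le C$ and $\Phi(t)\ge c\log p$ for all $t\ge\tau\log p$.*

The proof is in Appendix C. Note that the initial noise weight has order $p^{1-\alpha}$.

## 3. Recovering Signals

**Theorem 1.** *Assume (A1)–(A3) and $\nu>\gamma_s(\alpha)$. With probability tending to one, for all sufficiently large $t$ the support of $\beta(t)$ is contained in $S$ and contains an interaction. For a pure interaction, it equals $S$.*

The proof is in Appendix D.1.

**Remark.** For any $\epsilon>0$, a suitable $\alpha$ gives exact recovery of a two-way XOR from $p^{5/8+\epsilon}$ samples. Thus self-penalization can find a pure interaction with far fewer samples than variables. With several interactions the support need not be all of $S$, because of the masking described in [1].

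## 4. Losing Signals

**Theorem 2.** *Assume (A1)–(A3) and $\nu<\gamma_s(\alpha)$. With probability tending to one, for all sufficiently large $t$ the support of $\beta(t)$ is nonempty and disjoint from $S$.*

The proof is in Appendix D.2. A weight that hits zero is free to become positive again, so the proof must control the whole future of the flow. It shows that the flow fits the noise well enough to keep every signal derivative negative forever.

Just below the threshold, the flow loses a signal that it had already found.

**Theorem 3.** *Assume (A1)–(A3), $\alpha<1$ and $(s-1)\alpha<\nu<\gamma_s(\alpha)$. With probability tending to one, there is a time at which*
$$\beta_j>p^{c}\max_{k\in N}\beta_k\quad\text{for every $j$ in an interaction of order $s$.}$$

The proof is in Appendix D.1. By Theorem 2, all these weights later vanish. Waiting for the eventual support therefore costs a factor $p^{(s-1)(1-\alpha)/(2s)}$ in samples, compared with reading the ranking at the right time.

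**Remark.** Evaluating one gradient directly takes order $n^2p$ operations, and $2\gamma_s(\alpha)+1>s$. So whenever Theorem 1 applies, one such evaluation costs more than testing all sets of size $s$ on $O(\log p)$ samples.

## 5. Conclusions

For independent binary features and $\alpha>1/2$, the unpenalized metric learning flow has the sharp sample exponent $\gamma_s(\alpha)$. The penalty produced by overfitting removes most of the noise, and below the threshold it also removes the signal. We have not treated $\alpha\le1/2$, $\nu\le1-\alpha$, the critical value $\nu=\gamma_s(\alpha)$, discrete steps, or dependent or continuous features.

## Appendix A. The Landscape at Bounded Noise Weight

Outside an event of probability $e^{-cn}$, both classes have at least $cn$ members, so $\max_i|y_i|\le C$. We assume this throughout. If $A\notin\mathcal I$ is nonempty, then $\chi_A(X)$ is a fair sign independent of $Y$.

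**Lemma 1.** *Fix $R$ and $\epsilon>0$. With probability tending to one:*

1. *$\xi_A^2\le6|A|L$ for all $A\notin\mathcal I$; $\xi_B^2\asymp n$ for $B\in\mathcal I$; and $\xi_j^2\ge1/L$ for $j\in S$.*
2. *$cp\le\sum_{j\in N}(u_j)_+^2\le\sum_{j\in N}u_j^2\le Cp$. Uniformly in $\phi\in[0,1-\epsilon]$, at least $p^{1-\phi-o(1)}$ indices $j\in N$ have $u_j\ge2\phi L$.*
3. *$P(v)\le C_0(1+\|v_N\|_1)L$ for all $v\in[0,1]^p$ with $\|v_N\|_1\le R$, where $C_0=2^{|S|+1}$.*
4. *Let $j\in S$, and let $\mathbf 1_j\in\mathbb R^S$ be its indicator. Uniformly over $\phi\in[0,1]$ and $v_N\in[0,p^{\phi-1}]^N$ with $\|v_N\|_1\le R$,*
$$P(v_N,\mathbf 1_j)/Z(v_N,0)\le(\phi+o(1))L .$$

*Proof.* The three claims in part 1 follow, respectively, from Hoeffding's inequality with a union bound, the law of large numbers, and the central limit theorem.

Given the labels, the $u_j$ with $j\in N$ are i.i.d. They have mean $0$, variance $2-o(1)$ and bounded fourth moment, so $\mathbb E(u_j)_+^2\ge c$. We also use Kolmogorov's lower bound [13, Lemma 8.1]: a sum of independent centered variables bounded by $\mu$, with variance one, exceeds $x$ with probability at least $e^{-(1+o(1))x^2/2}$ when $x\to\infty$ and $x\mu\to0$. It gives $\mathbb P(u_j\ge2\phi L)\ge p^{-\phi-o(1)}$. Part 2 follows from Chebyshev's inequality, with a finite grid of values of $\phi$ and monotonicity.

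For parts 3 and 4, let $(V,\lambda)$ be $(S,2^{|S|})$ or $(\{j\},1)$. For $J\subseteq N$ put
$$Q(J)=\sum_{A\subseteq J\cup V,\ A\notin\mathcal I}\xi_A^2 .$$
Write $J\sim q$ if $J$ contains each $k\in N$ independently with probability $q_k$. We claim that, uniformly over $\phi\in[0,1]$, $\|q\|_1\le2R$ and $\|q\|_\infty\le2p^{\phi-1}$,
$$\mathbb E_{J\sim q}\big(Q(J)-2\lambda\phi|J|L\big)_+=o(L). \tag{5}$$

Fix $\delta>0$. By part 1, $Q(J)\le C3^{|J|}L$. Also $\mathbb P(|J|=k)\le(2R)^k/k!$. So sets larger than some constant $k_0$ contribute at most $\delta L$ to (5). Moreover $Q(\emptyset)=O_{\mathbb P}(1)$.

Now let $|J|=k\in[1,k_0]$, and condition on the labels and the signal columns. The vector $(\xi_A)$, indexed by the sets $A\subseteq J\cup V$ that meet $J$, has bounded dimension. It is a sum of independent centered vectors of norm $O(n^{-1/2})$. Its covariance is block diagonal, with blocks
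$$\Big(n^{-1}\sum_iy_i^2\chi_{B\triangle B'}(X_i)\Big)_{B,B'\subseteq V}.$$
A block has norm at most its trace $2^{|V|}$. For $V=\{j\}$ it tends to the identity in probability, since $X_j$ is independent of $Y$. Bernstein's inequality on a fine finite net of the sphere therefore gives, for fixed $x>0$,
$$\mathbb P\big(Q(J)-Q(\emptyset)>2\lambda xL\big)\le p^{-x+o(1)}.$$
By Markov's inequality, with probability tending to one, at most $p^{k(1-\phi)-\delta/2}$ sets of size $k$ exceed the level $x=k\phi+\delta$. This holds simultaneously for $\phi$ in a finite grid. Each such set has probability at most $(2p^{\phi-1})^k$ under $q$, so together they contribute $o(L)$. Rounding $\phi$ up to the grid and letting $\delta$ and the mesh tend to zero proves (5).

For part 3, use $P(v)\le P(v_N,\mathbf 1_S)=\mathbb E_{J\sim v_N}Q(J)$ with $V=S$ and $\phi=1$. For part 4, take $V=\{j\}$ and $q_k=2v_k/(1+v_k)$. Comparing the coefficients of each $\xi_A^2$ gives
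$$P(v_N,\mathbf 1_j)/Z(v_N,0)=\mathbb E_{J\sim q}\,2^{-|J|}Q(J).$$
Now apply (5) and the inequality $2k2^{-k}\le1$ for integers $k\ge0$. ∎

We work on this event for the finitely many values of $R$ and $\epsilon$ needed below. Call a time *confined* if $\|v_N\|_1\le C$ and $\Phi\ge cL$ at that time.

**Lemma 2.** *At all times after a confined time, $\|v_N\|_1\le C$, $Z\le C$, and $P,\partial_jP\le CL$ for every $j$.*

*Proof.* Let $x=\|v_N\|_1$. The objective is nondecreasing, $Z\ge2^x$, and $\partial_jP\le P|_{v_j=1}$. For bounded $x$ and $j\in N$, (2) and Lemma 1(3) give
$$D_j\le\big(2C_0(2+x)-c2^x\big)L .$$
Choose a constant $R$, larger than the value of $x$ at the confined time, such that the right side is negative on $[R,R+1]$. Then $x$ cannot exceed $R$. The other bounds follow from Lemma 1(3). ∎

**Lemma 3.** *Suppose that, at a confined time, either $\Phi\ge L^2$, or some $B\in\mathcal I$ has $nv^{B\setminus j}\ge p^c$ for all $j\in B$. Then the conclusion of Theorem 1 holds.*

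*Proof.* In the second case, as long as $G\le L^3$, we have $D_j\ge v^{B\setminus j}\xi_B^2-G-P\ge1$ for $j\in B$. These weights increase. If this lasted forever they would tend to $1$, making $G\asymp n$. So $G$ reaches $L^3$, and we are in the first case.

In the first case $\Phi\ge L^2$ forever. Then $G\ge\Phi-P>0$, so the support contains an interaction. For $j\in N$ we have $D_j\le2\partial_jP-\Phi\le-1$. Every noise weight therefore reaches zero in finite time and stays there. ∎

## Appendix B. The Landscape along the Sweep

Fix $a\in(1/2,1)$ with $\nu>1-a$. Set
$$\theta=\tanh(bp^{-a}),\quad \tau=\sqrt{\theta/p},\quad T=\tau L,\quad \omega=\theta\sqrt p,\quad \kappa=p^{-1/4}+n^{-1/2},\quad \zeta=p\tau\kappa .$$
Then $\zeta=\sqrt\omega+\sqrt{\theta p/n}$ and $\tau/\theta=1/(p\tau)$ are polynomially small. For large $p$,
$$\sqrt\theta\le\kappa\le\zeta,\qquad \omega\le\zeta,\qquad p\tau\theta=\omega\sqrt\theta,\qquad \theta^{3/2}=\omega\tau .$$

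Following [14], write $\mathsf A\prec\mathsf B$ if $\mathbb P(|\mathsf A|>p^\epsilon\mathsf B)\le p^{-d}$ for all fixed $\epsilon,d>0$ and large $p$, uniformly in any indices. Such bounds survive maxima over polynomially many indices. We use two published inequalities.

- *Hypercontractivity* [11, Theorem 9.21]. A polynomial $f$ of degree $d$ in independent fair signs satisfies $\|f\|_q\le q^{d/2}\|f\|_2$ for $q\ge2$. Hence $\mathbb P(|f|>e\,q^{d/2}\|f\|_2)\le e^{-q}$, and $f\prec\|f\|_2$ for bounded $d$.
- *Matrix Chernoff* [12, Theorem 1.1]. If $M_j$ are independent positive semidefinite $d\times d$ matrices with $\|M_j\|\le R$, then $\mathbb P(\|\sum M_j\|\ge x)\le d\,2^{-x/R}$ for $x\ge2e\|\sum\mathbb EM_j\|$.

Decompose
$$U=\sum_{B\subseteq S}v^BU_B(v_N),\qquad U_B(w)=\sum_{A\subseteq N}w^Au_{A\cup B}.$$
For $j\in N$ and $k\ge0$ let
$$g_{jk}=\theta^k\sum_{A\subseteq N\setminus j,\ |A|=k}u_{A\cup j},$$
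so that $g_{j0}=u_j$. Fix a constant integer $K$ with $\zeta^{K/2}\le1/p$. For parameters $|\ell|\le2\theta$ and $|m_k|\le2^kT$, define the *reference point* $w^*$ and *reference gradient* $g(\ell)$ by
$$w_j^*=\Big(\ell+\sum_{k=0}^Km_kg_{jk}\Big)_+,\qquad g_j(\ell)=\sum_{k=0}^K(\ell_+/\theta)^kg_{jk}.$$

**Lemma 4.** *The following hold simultaneously for all such $(\ell,m)$, all $w=w^*+r$ with $\|r\|_2\le\sqrt{\zeta/p}$, all $j\in N$ and all $B\subseteq S$.*

1. *$\sum_{k\ge1}2^k|g_{jk}|\prec\omega$ and $U_\emptyset(\ell_+\mathbf 1)+1\prec\omega$.*
2. *$U_B(w)-\xi_B^2\prec n\sqrt\zeta$. If $B\notin\mathcal I$ is nonempty, then $U_B(w)\prec1$.*
3. *$\partial_jU_B(w)\prec1$ and $\partial_jU_\emptyset(w)-u_j\prec\sqrt\zeta$.*
4. *$\|\nabla U_\emptyset(w)-g(\ell)\|_2\prec\sqrt p\,\kappa$.*

*Proof.* Condition on the labels. For an ordered pair $\pi=(i,i')$ with $i\ne i'$, write
$$y_\pi=y_iy_{i'},\qquad \chi_A(\pi)=\chi_A(X_i)\chi_A(X_{i'}),\qquad W_\pi^A(w)=\prod_{j\in N\setminus A}(1+w_j\chi_j(\pi)),$$
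and put $W_\pi=W_\pi^\emptyset$. With $\partial_A=\prod_{j\in A}\partial_j$, we have
$$u_A=\frac1n\sum_\pi y_\pi\chi_A(\pi),\qquad \partial_AU_B(w)=\frac1n\sum_\pi y_\pi\chi_{A\cup B}(\pi)W_\pi^A(w). \tag{6}$$

*Step 1: the coefficients.* The $u_A$ with $\emptyset\ne A\subseteq N$ are orthogonal. They have degree $2|A|$ and $L^2$ norm at most $\sqrt2$. Hence $\|g_{jk}\|_q\le\sqrt2\,q^{k+1}\omega^k$. Summing, for each fixed $k_0$,
$$\sum_{k\ge k_0}2^k|g_{jk}|\prec\omega^{k_0}.$$
The same calculation bounds $U_\emptyset(\ell_+\mathbf 1)+1$, which proves part 1. It also gives
$$\partial_jU_\emptyset(\ell_+\mathbf 1)-g_j(\ell)\prec1/p,\qquad \|w^*-\ell_+\mathbf 1\|_\infty\prec\tau .$$
In particular, we may assume $\|w^*\|_\infty\le3\theta$.

Moving $(\ell,m)$ by $p^{-3}$ changes each $w_j^*$ and $g_j(\ell)$ by an amount $\prec p^{-2}$. By a union bound over a grid, it suffices to treat one fixed $(\ell,m)$, provided we allow $\|r\|_2\le2\sqrt{\zeta/p}$. Then $\|r\|_1\le2\sqrt\zeta$.

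*Step 2: deleting a row.* Fix $\pi=(i,i')$. Define $w^{(i)}$ like $w^*$, but omit all pairs containing $i$ from each $u_A$ in (6). This changes $g_{jk}$ by a polynomial of $L^2$ norm $O(n^{-1/2})$. So $\|w^*-w^{(i)}\|_1\prec p\tau/\sqrt n\le\zeta$.

Given the other rows, $w^{(i)}$ is fixed and the $\chi_j(\pi)$, $j\in N$, are independent fair signs. Thus $\sum_jw_j^{(i)}\chi_j(\pi)\prec\|w^{(i)}\|_2\prec\omega$. Since $\log W_\pi(w)=\sum_jw_j\chi_j(\pi)+O(\|w\|_2^2)$, we obtain
$$W_\pi(w)-1\prec\zeta+\|w-w^*\|_1\qquad\text{whenever }\|w-w^*\|_1\le1/2. \tag{7}$$
With (6), this proves the first claim of part 2.

*Step 3: deleting a column.* For $J\subseteq N$ with $|J|\le2$, define $w^J$ like $w^*$, with two changes. Set its coordinates in $J$ to zero, and omit all sets $A$ meeting $J$ from the $g_{jk}$. Then $w^J$ is independent of the columns in $J$. The omitted part of each $g_{jk}$ has $L^2$ norm $O(\theta)$, so
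$$\|w^*-w^J\|_1\prec\theta+p\tau\theta\le2\sqrt\theta. \tag{8}$$
We may assume $\|w^J\|_\infty\le3\theta$ and, by (7), $W_\pi(w^J)\le2$ for all $\pi$. This event does not involve the columns in $J$.

For $A\subseteq N\setminus j$, (6) shows that $\partial_{A\cup j}U_B(w^{\{j\}})$ is a quadratic form in column $j$. Its conditional $L^2$ norm is at most $C2^{|A|}$. Apply hypercontractivity with $q=(|A|+1)L^2$ and take a union bound over all $A$. These derivatives are then simultaneously $\prec3^{|A|}$. Taylor expansion about $w^{\{j\}}$, with $\sum_{|A'|=k}|d^{A'}|\le\|d\|_1^k/k!$, extends the bound to
$$\partial_{A\cup j}U_B(w)\prec3^{|A|}\qquad\text{for all }A\text{ and all }\|w-w^*\|_1\le1/2. \tag{9}$$
For nonempty $B\notin\mathcal I$, the signs $\chi_B(X_i)$ are independent of the labels and the noise columns. Repeating the argument with these signs in place of column $j$, and with base point $w^*$, completes part 2.

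Next let $d=w^{\{j\}}-\ell_+\mathbf 1$ on $N\setminus j$. Then $\|d\|_\infty\prec\tau$ and $\|d\|_2\prec\sqrt\theta$. Both $W_\pi^j(w^{\{j\}})$ and $W_\pi^j(\ell_+\mathbf 1)$ are $1+o(1)$ by (7), the latter by the case $m=0$. Comparing their logarithms gives
$$|W^j_\pi(w^{\{j\}})-W^j_\pi(\ell_+\mathbf 1)|\le2\Big|\sum_{j'}d_{j'}\chi_{j'}(\pi)\Big|+C\theta\|d\|_1 .$$
The vectors $(\chi_{j'}(\pi))_\pi$, indexed by unordered pairs, are independent and isotropic, with squared norm at most $n^2$. By matrix Chernoff, the sum of their outer products has norm $\prec p+n^2$. The mean square over $\pi$ of the last display is therefore $\prec\theta(1+p/n^2)\le\kappa^2$.

Hypercontractivity in column $j$ now gives $\partial_jU_\emptyset(w^{\{j\}})-\partial_jU_\emptyset(\ell_+\mathbf 1)\prec\kappa$. Combining this with Step 1, (8) and (9),
$$\partial_jU_\emptyset(w^*)-g_j(\ell)\prec\kappa. \tag{10}$$
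Part 3 follows from (9), (10) and $\|r\|_1\le2\sqrt\zeta$.

*Step 4: deleting two columns.* For part 4 we must show that one perturbation $r$ cannot change many gradient coordinates much. Fix $1\le k\le K$. Let $M$ have rows $j\in N$, columns $A\subseteq N$ with $|A|=k$, and entries $\partial_{A\cup j}U_\emptyset(w^*)\mathbf 1\{j\notin A\}$. By (9), the diagonal entries of $MM^\top$ are $\prec p^k$. For $j\ne j'$, the $(j,j')$ entry is $H(w^*)$, where
$$H(w)=\sum_{A\subseteq N\setminus\{j,j'\},\ |A|=k}\partial_{A\cup j}U_\emptyset(w)\,\partial_{A\cup j'}U_\emptyset(w).$$
Put $\bar w=w^{\{j,j'\}}$. The first and second partial derivatives of $H$ are $\prec p^k$ on the ball in (9). By (8) and $w^*_j,w^*_{j'}\le3\theta$,
$$H(w^*)-H(\bar w)-\sum_{j''\ne j,j'}(w^*-\bar w)_{j''}\,\partial_{j''}H(\bar w)\prec\theta p^k .$$

Consider $H(\bar w)$, or either of the two sums given by the product rule for $\partial_{j''}H(\bar w)$. By (6), it has the form
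$$n^{-2}\sum_{\pi,\pi'}c_{\pi\pi'}\chi_j(\pi)\chi_{j'}(\pi'),$$
with coefficients that do not involve columns $j,j'$. Removing boundedly many factors from $W_\pi(\bar w)$ multiplies it by $1+O(\theta)$. Therefore
$$|c_{\pi\pi'}|\le C\Big|\sum_A\chi_A(\pi)\chi_A(\pi')\Big|+C\theta p^k,$$
where $A$ ranges over a fixed family of $k$-sets.

If $\pi$ and $\pi'$ differ as unordered pairs, the inner sum has $L^2$ norm at most $p^{k/2}$, so it is $\prec p^{k/2}$. The remaining $(\pi,\pi')$ form a fraction $O(n^{-2})$, and for them the sum is at most $p^k$. Hence the root mean square of the coefficients is
$$\prec p^{k/2}+\theta p^k+p^k/n\le3p^k\kappa^2 .$$
Hypercontractivity in the two columns gives $H(w^*)\prec p^k\kappa^2$. Bounding the row sums of $MM^\top$, we conclude that $\|M\|^2\prec p^{k+1}\kappa^2$.

The degree-$k$ Taylor term of $\nabla U_\emptyset(w^*+r)$ is $M(r^A)_{|A|=k}$. Its norm is at most $\|M\|\|r\|_2^k\prec\sqrt p\,\kappa$. By (9), the terms of degree above $K$ sum to $\prec\zeta^{K/2}\le1/p$ in each coordinate. Together with (10), this proves part 4. ∎

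## Appendix C. Following the Sweep

If $\alpha<1$, take $a=\alpha$. If $\alpha\ge1$, we need this appendix only for $\nu<s-1$. In that case take $a<1$ so close to $1$ that
$$1-a<\nu<\gamma_s(a)\qquad\text{and}\qquad (pT)^2\zeta^{1/12}\to0. \tag{11}$$
This is possible because $pT=p^{(1-a)/2+o(1)}$, $\zeta\le pT\kappa$, and $\kappa$ does not depend on $a$.

Work on an event of probability $1-o(1)$ on which Lemma 1 holds and the bounds of Lemma 4 hold up to factors $p^{o(1)}$. The rest of the argument is deterministic. Put $\iota=\zeta^{1/3}$ and $\theta_0=\max\{v_1(0),\sqrt\zeta/(2p)\}$, so that $\theta_0=\theta$ when $\alpha<1$. Define
$$\ell(t)=\theta_0-\int_0^tU,\qquad z(t)=-\ell(t)/t,\qquad m_k(t)=\int_0^t(\ell_+/\theta)^k .$$
Let $w^*(t)$ be the corresponding reference point, and let $r=v_N-w^*$. Note that $t\dot z=U-z$ and $z(0+)=-\infty$. Let $t^\dagger$ be the first time at which
$$U=z+3\iota,\qquad\text{or}\qquad z=7L,\qquad\text{or}\qquad t=T .$$

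**Lemma 5.** *On $(0,t^\dagger]$,*
$$\|r\|_2\le\sqrt{\zeta/p},\qquad \|v\|_\infty\le3\sqrt\theta,\qquad |\ell|\le2\theta, \tag{12}$$
$$U=-1+\Sigma+(1+o(1))G+O(\iota), \tag{13}$$
*where, for some $|e_j|,|e_j'|\le\iota$,*
$$\Sigma=\sum_{j\in N}(w_j^*-\ell_+)(u_j+e_j),\qquad w_j^*=t(u_j+e_j'-z)_+ .$$
*Moreover, for every $j\in[p]$,*
$$v_j=\ell_++(1+o(1))\int_0^t\partial_jG+O(p^{o(1)}\tau), \tag{14}$$
$$v_j^2=(2+o(1))\int_0^tv_j\partial_jG+o(\theta). \tag{15}$$

*Proof.* The inequalities (12) are strict at time zero. We assume that they hold up to some time, derive the other claims, and show that they remain strict. Continuity then finishes the proof.

*The penalty.* Write $w_j^*=(x_j)_+$ with $x_j=\ell+\sum_km_kg_{jk}$. Since $m_0=t$ and $|m_k|\le2^kt$, Lemma 4(1) gives $x_j=t(u_j+e_j'-z)$.

Join $\ell_+\mathbf 1$ to $v_N$ by the path with parameters $(\ell_+-\sigma\ell_-,\sigma m)$ and perturbation $\sigma r$, for $0\le\sigma\le1$. Each reference coordinate is monotone along this path. Integrating Lemma 4(3) along it gives $U_\emptyset(v_N)=-1+\Sigma+O(\iota)$. Lemma 4(2) handles the other $U_B$, and (13) follows.

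Define
$$\Psi(z)=\sum_{j\in N}u_j\big[(u_j-z)_+-(-z)_+\big].$$
The bracket lies between $0$ and $u_j$. By Lemma 1(2), $\Psi$ is $Cp$-Lipschitz and
$$\Sigma=t\Psi(z)+O(pt\iota),\qquad 0\le\Psi\le Cp,\qquad \Psi(z)\ge cp\ \text{ for }z\le0. \tag{16}$$
Thus $U\ge-2$ when $z\le0$. When $z>0$, we have $U\ge z>0$ by the definition of $t^\dagger$. It follows that
$$-7TL\le\ell\le\theta+2T,\qquad \int_0^t|U|\le2\theta,\qquad \int_0^tG\le2\theta .$$
The last bound uses (13), (16) and $pT^2\iota=o(\theta)$. In particular, $|\ell|<2\theta$.

*Single coordinates.* By (2) and Lemma 4, for every $j$,
$$h(v_j)D_j=-U+(1+o(1))\partial_jG+O\big(p^{o(1)}+\sqrt\theta\,|U|\big).$$
The error integrates to $O(p^{o(1)}\tau)$. Reflection at zero adds the running maximum of the negative part of $v_j(0)+\int_0^t h(v_j)D_j$. This is also $O(p^{o(1)}\tau)$, because $\ell\ge-7TL$ and $\partial_jG\ge0$. This proves (14). Multiplying the display by $2v_j$ and integrating proves (15). Since $v_j\partial_jG\le G$, we get $v_j^2\le5\theta$.

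*The remainder.* We have $\dot x_j=g_j(\ell)-U$. If $x_j\le0$, then $u_j\le z+\iota$, so $\dot x_j\le z+2\iota-U<0$. Hence $\dot w_j^*\ge\dot x_j$, with equality when $w_j^*>0$. Likewise $\dot v_j\ge h(v_j)D_j$, with equality when $v_j>0$. Considering the two signs of $r_j$ separately gives
$$\frac d{dt}|r_j|\le|h(v_j)D_j-\dot x_j|\le|\partial_jU-g_j(\ell)|+Cv_j\big(|\partial_jU|+|U|\big).$$
Here $|\partial_jU-\partial_jU_\emptyset|\le p^{o(1)}\sqrt\theta$ and $\|v_N\|_2\le C\omega$. By Lemma 4(4),
$$\|r(t)\|_2\le\|r(0)\|_2+p^{o(1)}\big(\tau\sqrt p\,\kappa+\omega\theta\big)\le\tfrac12\sqrt{\zeta/p}+p^{o(1)}\zeta/\sqrt p<\sqrt{\zeta/p}.\qquad∎$$

We record two consequences.

*Weak signal.* Suppose $\nu<\gamma_s(a)$. Then $n\theta^{s-1}T=o(\theta)$, since $\gamma_s(a)-(s-1)a<(1-a)/2$. By (14) and continuity, $\|v\|_\infty\le3\theta$ on $[0,t^\dagger]$. Therefore
$$G\le Cn\theta^s\le\iota,\qquad v_j\le\ell_++p^{o(1)}\tau(1+n\theta^{s-1})\quad(j\in S). \tag{17}$$

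*Strong signal.* Suppose $\int_0^{t'}G\ge\theta/4$ for some $t'\le t^\dagger$. Then some $B\in\mathcal I$ has $\int_0^{t'}nv^B\ge c\theta$. By (12), $n\theta^{|B|/2}t'\ge c\theta$. By (15), $v_j\ge c\sqrt\theta$ for $j\in B$ on $[t',t^\dagger]$. Hence
$$nv^B\ge c\theta/t'\qquad\text{on }[t',t^\dagger]. \tag{18}$$

**Lemma 6.** *There is a confined time $t_1\le t^\dagger$ with $\ell(t_1)<0$.*

*Proof.* Since $U\ge z$, it suffices to find a time with $z\ge cL$ and $\|v_N\|_1\le C$. Let $\delta=(1-a)/4$, so that $p\tau\asymp p^{2\delta}$ and $p\theta\asymp p^{4\delta}$.

*Any time with $pt\ge p^\delta$ and $U\le14L$ will do.* Fix $\phi\in(0,\delta)$ with $p^{-\phi}\ge\iota$. If $z\le0$, then $U\ge cpt-2$, which is too large. If $0<z\le\phi L$, each negative term of $\Sigma$ is at least $-4t\iota^2$. By Lemma 1(2), at least $p^{1-\phi-o(1)}$ terms exceed $t$. So $U\ge p^{\delta-\phi-o(1)}$, which is again too large. Therefore $z>\phi L$. Now (13) gives $U\ge(z-1)\|w^*\|_1-2$, and so $\|v_N\|_1\le C$.

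Consider the three ways of stopping.

- If $z(t^\dagger)=7L$, then $w^*=0$ by Lemma 1(1), and we take $t_1=t^\dagger$.
- Suppose $t^\dagger=T$. While $\ell\ge0$ we have $\dot\ell\le2-cpt$, so $\ell$ becomes negative before $T/2$. It stays negative, since $\dot\ell=-U<-z$. Thus $\int_{T/2}^TU\le7TL$, and $U\le14L$ at some time in $[T/2,T]$.
- If $U=z+3\iota$ at $t^\dagger$, then $U\le14L$, and we are done provided $pt^\dagger\ge p^\delta$.

It remains to rule out the third case with $pt^\dagger<p^\delta$.

Suppose first that $\alpha<1$. At $t^\dagger$ we have $z\ge-3$, so $\ell=o(\theta)$ and $\int_0^{t^\dagger}U=(1+o(1))\theta$. Also $|\Sigma|\le Cp^\delta$ up to $t^\dagger$, so $\int_0^{t^\dagger}(|\Sigma|+2)=o(\theta)$. By (13), $\int_0^{t^\dagger}G\ge\theta/4$. Then (18) gives $G(t^\dagger)\ge cp^{3\delta}$, which contradicts $U\le14L$.

Now suppose $\alpha\ge1$. We show that $U=z+3\iota$ never occurs. Put $\Gamma=t\Psi(z)-1-z$. By (13), (16) and (17), $|U-z-\Gamma|\le\eta:=CpT\iota$. By (11), $pT\eta=o(\zeta^{1/4})$.

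Consider a time at which $2\eta\le\Gamma\le4\eta$. If $z\ge0$, then $t\Psi\ge1$. If $z<0$, then $\ell\le(1+4\eta)t$, while integrating $U\le Cpt-1+\eta$ gives $\ell\ge\theta_0+(1-\eta)t-Cpt^2$. Hence
$$\sqrt\zeta/2\le p\theta_0\le5\eta\,pt+C(pt)^2,$$
and so $pt\ge c\zeta^{1/4}$. In both cases $t\Psi\ge c\zeta^{1/4}$. Therefore
$$t\dot\Gamma\ge t\Psi-(CpT+1)|U-z|\ge c\zeta^{1/4}-CpT\eta>0 .$$
Since $\Gamma(0+)=\infty$, we conclude that $\Gamma\ge4\eta$ throughout. Thus $U-z\ge3\eta>3\iota$. ∎

Lemmas 2 and 6, with the monotonicity of $\Phi$, prove Proposition 1.

## Appendix D. Proofs of the Theorems

### D.1 Proofs of Theorems 1 and 3

**The case $\alpha<1$.** Assume $\nu>(s-1)\alpha$, as holds in both theorems. Let $t_0<t_1$ be the first time at which $\ell=\theta/2$. By (14), all weights are at least $\theta/3$ on $[0,t_0]$. Fix a small constant $c'$.

Suppose $t_0\ge c'\tau$. For every $j$ in an interaction of order $s$, (14) gives
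$$v_j(t_1)\ge cn\theta^{s-1}\tau,\qquad\text{whereas}\qquad \|v_N(t_1)\|_\infty\le p^{o(1)}\tau. \tag{19}$$
If $\nu>\gamma_s(\alpha)$, the identity (4) shows that Lemma 3 applies.

Suppose instead that $t_0<c'\tau$. Then $\int_0^{t_0}U=\theta/2$, and $\int_0^{t_0}\Sigma\le\theta/8$ for small $c'$. So $\int_0^{t_0}G\ge\theta/4$. By (18), some $B\in\mathcal I$ has $nv^B(t_1)\ge c\theta/\tau\ge p^c$, and Lemma 3 applies again. This proves Theorem 1 for $\alpha<1$.

If $\nu<\gamma_s(\alpha)$, then (17) excludes the second alternative, so (19) holds. Since $\beta_j\sim v_j$ for small weights, Theorem 3 follows.

**The case $\alpha\ge1$.** Here $\nu>s-1$. Fix $\delta\in(0,1/4)$ with $\nu>(s-1)(1+4\delta)$. Put $t'=p^{-1-2\delta}$ and $t''=1/(pL^2)$.

While $\|v_N\|_1\le b+1$, each noise weight increases at rate at most $CL$. So this bound holds on $[0,t'']$. By Lemma 3, it suffices to show that $G$ reaches $L^3$ by time $t''$. Suppose it does not. Then $\frac d{dt}v_j^2\le2(G+P)\le CL^3$ on $[0,t'']$.

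We claim that, at some time in $[0,t']$, some $B\in\mathcal I$ satisfies
$$v^B\ge p^{-C},\qquad nv^{B\setminus j}\ge p^\delta\ \ (j\in B),\qquad n(v^B)^{1-2/|B|}\ge p^{1+\delta}. \tag{20}$$
If $G\ge L^{-2}$ at some such time, choose $B$ with $nv^B\ge cL^{-2}$. Then (20) follows from $v_j^2\le CL^3t'$.

Otherwise, it is enough to find a time at which $v_j\ge p^{-1-3\delta}$ for all $j\in S$, and to take $|B|=s$. For $\alpha=1$, time zero works. For $\alpha>1$, $\|v\|_1$ is polynomially small on $[0,t']$, so Lemma 1(1) gives $P\le L^{-2}$. Then $D_j\ge\xi_j^2-G-P\ge1/(2L)$ for $j\in S$, and time $t'$ works. This proves the claim.

From the time in (20) until $t''$, we have $D_j\ge cnv^{B\setminus j}$ for $j\in B$. These weights increase, so (20) persists, and
$$\frac d{dt}\log v^B\ge\frac{c\,nv^B}{\min_{j\in B}v_j^2}\ge c\,n(v^B)^{1-2/|B|}\ge cp^{1+\delta}.$$
This forces $v^B>1$ before $t''$, a contradiction. ∎

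### D.2 Proof of Theorem 2

Take $t_1$ from Lemma 6. By (14) and (17), at time $t_1$,
$$\|v_N\|_\infty\le p^{o(1)}\tau,\qquad \|v_S\|_\infty\le p^{o(1)}\varrho_0,\qquad\text{where }\varrho_0=\tau(1+n\theta^{s-1}).$$
The quantity $n\varrho_0^{s-1}$ is polynomially small. This follows from (4) with $a$ in place of $\alpha$, and from $\nu<\gamma_s(a)<(s-1)(1+a)/2$. Fix $\delta>0$ so small that $\varrho=p^{2\delta}\varrho_0$ satisfies $n\varrho^{s-1}\to0$. Let $t_*\le\infty$ be the first time after $t_1$ at which $\|v_S\|_\infty=\varrho$.

On $[t_1,t_*)$, $G$ and its first derivatives are $o(1)$. By Lemma 2, $\Phi\le CL$ and $|D_j|\le CL$ for all $j$. Put $t_2=p^\delta\tau<1$. Then $t_2<t_*$ and $\|v_S(t_2)\|_\infty\le\varrho/2$. Also
$$\|v_N(t)\|_\infty\le CtL\qquad\text{for }p^{\delta/2}\tau\le t<t_*. \tag{21}$$
Fix $t\in[t_2,t_*)$, and write $\bar t=\min(t,1)=p^{\phi-1}$, so that $\delta\le\phi\le1$. All estimates below are uniform in $t$.

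*Step 1: the flow fits the noise well.* We show that
$$\Phi(t)\ge0.7\,\phi L. \tag{22}$$
Fix a small $\epsilon<\delta/4$. On $[p^{-2\epsilon}\bar t,p^{-\epsilon}\bar t]$ we have $\|v\|_\infty=o(1)$. By (3), the integral of $\|D^\#\|_2^2$ over this interval is at most $CL$. The interval has logarithmic length $\epsilon L$, so it contains a time $t'$ with
$$\|D^\#\|_2^2\le C/(\epsilon t').$$
We now work at time $t'$.

At most $Cp^{1-\phi+2\epsilon}/\epsilon$ coordinates have $D_j\ge1$. By Lemma 1(2), some $j\in N$ has both $D_j<1$ and $u_j\ge2(\phi-3\epsilon)L$. Since $D_j\ge\xi_j^2-G-P$,
$$P\ge2(\phi-3\epsilon)L-1. \tag{23}$$

Next we bound $x=\|v_N\|_1$. By (21) and Lemma 2, $\|v_N\|_2^2\le Ct'L$. Cauchy–Schwarz gives $\sum_{j\in N}v_jD_j=O(\sqrt{L/\epsilon})$. Substituting (2),
$$xP\le(1+o(1))\sum_{A\notin\mathcal I}|A|v^A\xi_A^2+o(L).$$
For any constant $\lambda\ge2$, Lemma 1(3) bounds the last sum by
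$$P+2\lambda^{-2}P(\lambda v)\le P+CL/\lambda,$$
with $C$ independent of $\lambda$. Taking $\lambda$ large and using (23), we get $x\le1+\epsilon$. Hence $Z\le e^{1+\epsilon+o(1)}$, and
$$\Phi(t)\ge\Phi(t')\ge\big(2(\phi-3\epsilon)e^{-1-\epsilon}-o(1)\big)L .$$
Since $2/e>0.7$ and $\phi\ge\delta$, a sufficiently small $\epsilon$ gives (22).

*Step 2: this fit excludes the signal.* Return to time $t$, and let $j\in S$. By (2),
$$D_j=(G+P)|_{v_j=1}-2(G+P)|_{v_j=0}.$$
Here $v_S=o(1)$, and the terms involving $G$ are $o(1)$. The partial derivatives of $P$ are $O(L)$ on $\{v_N\}\times[0,1]^S$. Therefore
$$D_j=P(v_N,\mathbf 1_j)-2Z\Phi+o(L).$$
By (21) and $v_k\le1$, we have $\|v_N\|_\infty\le p^{\phi-1+o(1)}$. Lemma 1(4) and (22) now give
$$D_j/Z\le(\phi-1.4\,\phi+o(1))L\le-0.3\,\delta L .$$

The signal weights are therefore nonincreasing on $[t_2,t_*)$, which forces $t_*=\infty$. Their drift is negative and bounded away from zero, so they reach zero in finite time and stay there. Finally, $\Phi\ge cL$ along the flow while $\Phi=0$ at $v=0$, so the support is nonempty. ∎
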